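# Leader-Follower Network Aggregative Game with Strategic Wake-Up Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note asks what the leader of a network aggregative game can gain by choosing when to wake up. Each of its updates must be the prescribed gradient step, and it cannot sleep for more than $\bar K$ iterations. The followers are activated and communicate at random. For quadratic pricing games with symmetric positive definite interaction and sufficiently large strategy sets, the answer depends on the largest eigenvalue $\theta_1$ of a loop gain matrix. If $\theta_1\le 1$, every schedule leads to the Nash equilibrium. Suppose instead that $\theta_1>1$, the game and the initial prices are generic, and the leader's step size is a large enough multiple of the followers'. Then a leader that knows the game can hold all its prices near a prescribed target by timing alone. Its best long-run cost exceeds the Stackelberg cost by an amount of exact order $\bar K^{-2/3}$. The steering result extends locally to a class of smooth games on directed networks. The lower bound holds almost surely, and the other statements hold with a probability that tends to one as the sum of the squared step sizes tends to zero.

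## I. Introduction

In a network aggregative game (NAG), each agent's cost depends on a weighted sum of its neighbors' strategies [2], [3]. Distributed algorithms for aggregative games often let the agents update at different times [4]. The timing is usually treated as a disturbance, and the aim is to show that it does not affect the limit.

Shokri and Kebriaei [1] added a leader to this model. Their followers take projected sub-gradient steps at random iterations, using possibly outdated information. Their leader wakes up on an arbitrary set of iterations with gaps of at most $\bar K$. They proved convergence to the Nash equilibrium when strong convexity dominates the coupling, by a margin that grows with $\bar K$ and with the ratio of the step sizes. More recently, Wang et al. [5] proved convergence of partially asynchronous gradient play under quasi-dominance, a weighted diagonal dominance condition. They also showed that unequal update periods can cause divergence without it. Neither work asks what an agent can gain from its schedule.

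A leader would prefer the Stackelberg outcome, and several learning schemes reach it. Fiez et al. [6] let the leader follow the total derivative of its cost through the follower's response. Zrnic et al. [7], whose work is closest in spirit, let the decision-maker choose its update frequency. The slower player becomes the leader, and a slow decision-maker runs a derivative-free method on its Stackelberg cost. Ratto et al. [8] obtain a similar selection through the time scales of extremum seeking. In [9], [10], an optimizer steers a no-regret learner by choosing its actions freely. In all these works the leader's update direction accounts for the followers' response, or is unrestricted.

Here the algorithm of [1] is kept, and only the wake-up set is strategic. This describes a price setter whose adjustment formula is regulated but whose adjustment dates are not. Sleeping at the Stackelberg price does not work. The leader cannot announce that price, and its compulsory updates move it away. In the pricing games below, every periodic schedule leads to the Nash equilibrium (Remark 1). To our knowledge, the value of this freedom has not been determined before. The contributions are:

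- For quadratic pricing games with symmetric positive definite interaction and large strategy sets, timing has no long-run value when the loop gain satisfies $\theta_1\le1$. No diagonal dominance is needed (Theorem 1).
- If $\theta_1>1$, the game is nondegenerate, and the leader's relative step size is large, then one binary decision per iteration controls all the prices from any initial price vector other than the equilibrium one. A single eigenvalue above one suffices. This also holds locally for smooth games with stable followers and a leader of isotropic curvature (Theorem 2).
- For the pricing games in this regime with a nonzero equilibrium price, the best long-run cost is the Stackelberg cost plus a term of exact order $\bar K^{-2/3}$ (Theorem 3).

The guarantees hold with high probability for small step sizes, and the lower bound holds almost surely.

Several tools are borrowed. The mean dynamics follow asynchronous stochastic approximation [11], [12], and norms defined by a supremum along trajectories are standard for switched systems [13]. Annihilating eigendirections by step lengths is the idea of Richardson's iteration [14]. Products of such steps are used in [15] to control bilinear systems with unconstrained inputs. The cost estimate uses the regret argument of [16].

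Section II gives the model and Section III the algorithm. Section IV contains the results, Section V two examples, and Section VI the conclusion.

### Notation and Preliminaries

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbb B(z,r)$ is a closed ball, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. Vectors are stacked by $\mathrm{col}(\cdot)$, and $\prec,\preceq$ denote the order of symmetric matrices. The upper and lower limits of $\frac1k\sum_{j<k}f^j$ are written $\overline{\mathrm{av}}\,f^k$ and $\underline{\mathrm{av}}\,f^k$. The constant $C$ may change from line to line.

## II. System Model

Follower $n\in\{1,\dots,N\}$ chooses $x_n\in\mathcal X_n\subset\mathbb R^{M^F}$, and the leader chooses $y\in\mathcal Y\subset\mathbb R^M$. These sets are closed and convex, and $\mathcal Z$ is their product. Write $x=\mathrm{col}(x_1,\dots,x_N)$ and $z=(x,y)$. The costs are $J_n^F(x_n,\sigma_n(x),y)$ and $J^L(y,\sigma_0(x))$, where
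$$\sigma_n(x)=\sum_{m\in\mathcal N_n}w_{nm}x_m,\qquad \sigma_0(x)=\sum_{n}w_{0n}x_n .$$
Here $\mathcal N_n$ is the set of neighbors of $n$ in a directed graph. The weights in each sum are nonnegative and add up to one. We abbreviate the leader's cost to $J^L(z)$.

**Assumption 1.** Each cost is convex and differentiable in the agent's own strategy. The corresponding partial gradients $d_n(z)$ and $d_0(z)$ are Lipschitz, and they all vanish at an interior point $z^*=(x^*,y^*)$ of $\mathcal Z$.

Thus $z^*$ is a Nash equilibrium. We extend the gradients to the whole space, by their own formula if they are affine and by composition with $\Pi_{\mathcal Z}$ otherwise. Let $d=\mathrm{col}(d_1,\dots,d_N)$. Let $Q=\mathrm{diag}(q_1I,\dots,q_NI)$, where $q_n>0$ is the activation probability of follower $n$.

**Assumption 2.** The gradients are $C^1$ near $z^*$. The eigenvalues of $F=Q\,\partial_xd(z^*)$ have positive real parts, and $\partial_yd_0(z^*)=cI$ with $c>0$.

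By the implicit function theorem, the followers have a local response $\xi(y)$ with $d(\xi(y),y)=0$. It is globally defined when $d$ is affine. Put
$$X=\xi'(y^*),\quad H=-c^{-1}\partial_xd_0(z^*),\quad \Gamma(t)=-He^{-tF}X,\quad \Theta=\Gamma(0). \tag{1}$$
We call $\Theta$ the loop gain, since $-\Theta$ is the Jacobian at $y^*$ of the leader's best response to $\xi(y)$.

**Definition 1.** The game is *nondegenerate* if $\Theta$ has distinct positive eigenvalues $\theta_1>\dots>\theta_M$ and, in the corresponding eigenbasis, no entry of the first row or first column of $\Gamma(t)$ vanishes for all $t$.

For $M=1$ this only says that $\theta_1>0$.

**Definition 2.** A *pricing game* has $M^F=M$ and
$$J_n^F=\tfrac12x_n^\top R_nx_n+x_n^\top(L_n\sigma_n-b_n)+w_{0n}\,y^\top x_n,\qquad J^L=\tfrac c2\|y\|^2-y^\top\sigma_0 ,$$
with $c>0$. The matrix $A$ with blocks $A_{nn}=R_n$ and $A_{nm}=w_{nm}L_n$ is required to be symmetric and positive definite.

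With $V=\mathrm{col}(w_{01}I,\dots,w_{0N}I)$ and $b=\mathrm{col}(b_1,\dots,b_N)$, a pricing game has
$$d=Ax+Vy-b,\qquad d_0=cy-V^\top x,\qquad \Theta=c^{-1}V^\top A^{-1}V\succ0 .$$
It is strongly monotone. We take its unconstrained equilibrium $z^*$ to be interior to $\mathcal Z$, so Assumptions 1 and 2 hold. We always write $\theta_1$ for the largest eigenvalue of $\Theta$. For $M=1$ and $y^*>0$, it is the price elasticity of the demand $\sigma_0(\xi(y))$ at $y^*$.

The Stackelberg point $z^S=(\xi(y^S),y^S)$ minimizes $J^L(\xi(y),y)$ over $y\in\mathbb R^M$. Since $\sigma_0(\xi(y))=cy^*-c\Theta(y-y^*)$, this point and its cost $J^S$ satisfy
$$y^S=(I+2\Theta)^{-1}(I+\Theta)y^*,\qquad d_0(z^S)=-c\,\Theta y^S, \tag{2}$$
$$J^L(z^*)=-\tfrac c2\|y^*\|^2,\qquad J^S=-\tfrac c2\,y^{*\top}(I+\Theta)^2(I+2\Theta)^{-1}y^* .$$
If $y^*\neq0$, then $y^S\ne y^*$, $d_0(z^S)\ne0$ and $J^S<J^L(z^*)$.

## III. The Network Game with a Strategic Leader

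### A. Communication and Information Structure

*1) Followers:* The binary variable $e_n^k$ indicates that follower $n$ is active at iteration $k$. The binary variable $l_{nm}^k$ indicates that it hears from $m\in\mathcal N_n$. As in [1], it stores
$$\tilde x_{nm}^{k+1}=(1-l_{nm}^k)\tilde x_{nm}^k+l_{nm}^kx_m^k,$$
and we take $\tilde x_{nm}^0=x_m^0$. Its view $\tilde z_n^k$ is $z^k$ with each neighbor's strategy replaced by the stored value. Let $\mathcal F^k$ be generated by everything drawn or chosen before iteration $k$.

**Assumption 3.** $\mathbf P\{e_n^k=1\mid\mathcal F^k\}=q_n$ and $\mathbf P\{l_{nm}^k=1\mid\mathcal F^k\}\ge\gamma>0$ for $m\in\mathcal N_n$.

These variables may depend on each other, so gossip is included. Unlike in [1], the probabilities $q_n$ are constant.

*2) Leader:* The leader sets $u^k=1$ to wake up and $u^k=0$ to sleep. A schedule is *admissible* if $u^0=1$ and consecutive wake-ups are at most $\bar K$ iterations apart. It may be chosen adaptively, with knowledge of the game and the step sizes.

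### B. Decision Making

From a given $z^0\in\mathcal Z$, the strategies are updated by
$$x_n^{k+1}=\Pi_{\mathcal X_n}\big(x_n^k-\alpha^ke_n^kd_n(\tilde z_n^k)\big),\qquad y^{k+1}=\Pi_{\mathcal Y}\big(y^k-\kappa\alpha^ku^kd_0(z^k)\big), \tag{3}$$
where $\kappa>0$ is a fixed ratio of step sizes.

**Assumption 4.** The $\alpha^k$ are positive and non-increasing, $\sum_k(\alpha^k)^2<\infty$, and $k\alpha^k\to\infty$.

An event holds *with high probability* if its probability is at least $1-C\sum_k(\alpha^k)^2$. Here $C$ may depend on all the data, including $\kappa$ and $\bar K$, but not on the step sizes. For $\alpha^k=(k+k_0)^{-p}$ with $\frac12<p<1$, this probability tends to one as $k_0\to\infty$. Assumptions 1–4 are in force from now on.

Let $t_k=\sum_{j<k}\alpha^j$, and let $u(t)=u^k$ on $[t_k,t_{k+1})$. The mean dynamics of (3) are
$$\dot x=-Qd(z),\qquad \dot y=-\kappa\,a(t)\,d_0(z),\qquad a(t)\in[0,1]. \tag{4}$$
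For consecutive wake-ups $k<k'$ of an admissible schedule, put $a_u(t)=\alpha^k/(t_{k'}-t_k)$ on $[t_k,t_{k'})$. On this interval $\int_0^t(u-a_u)$ lies in $[0,\alpha^k]$. Hence
$$\frac1{\bar K}\le a_u\le1,\qquad \Big|\int_{t_i}^t(u-a_u)\Big|\le\alpha^{\max(i-\bar K,0)}\quad(t\ge t_i). \tag{5}$$

## IV. Convergence and Steering Analysis

We begin with four lemmas, which are proved in the Appendix. If $\tilde x_{nm}^k$ is a copy of $x_m^j$, its age is $\tau_{nm}^k=t_k-t_j$. Define
$$\eta_i=\sup_{k\ge i,\ n,\ m}\max\Big\{\alpha^i,\ \tau_{nm}^k,\ \Big|\sum_{j=i}^k\alpha^j(e_n^j-q_n)\Big|\Big\},$$
$$\rho^k=\max\Big\{\|z^k-z^*\|,\ \max_{n,m}\|\tilde x_{nm}^k-x_m^*\|\Big\}.$$

**Lemma 1.** Almost surely $\eta_i\to0$. For each fixed $\eta>0$, $\sup_i\eta_i\le\eta$ with high probability.

**Lemma 2.** Consider (3) without projections, and fix $\kappa$ and $T\ge1$. Let $i'$ be the first index with $t_{i'}\ge t_i+T$. Suppose that $\eta_i\le\eta\le1$ and $|\int_{t_i}^t(u-a)|\le\eta$ on $[t_i,t_{i'}]$. Then the solution of (4) with $z(t_i)=z^i$ satisfies
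$$\|z^k-z(t)\|\le C\eta\rho^i\qquad(i\le k\le i',\ \ t\in[t_k,t_{k+1}],\ \ t\le t_{i'}),$$
and $\rho^{i'}\le\|z^{i'}-z^*\|+C\eta\rho^i$. The constant $C$ depends only on the game, $\kappa$ and $T$.

**Lemma 3.** Let $f^k\ge0$, and let $f(t)=f^k$ on $[t_k,t_{k+1})$. If $\int_s^{s+T}f\le C$ for all large $s$, then $\overline{\mathrm{av}}\,f^k\le C/T$. If $\int_s^{s+T}f\ge C$ for all large $s$, then $\underline{\mathrm{av}}\,f^k\ge C/T$.

The last lemma is the main step. The leader amplifies the first eigendirection of $\Theta$, spreads it to the other directions by waking up before the followers have settled, and then adjusts each direction separately.

**Lemma 4.** Let the game be nondegenerate with $\theta_1>1$, and take $z^*=0$. There are $\kappa_0,T_0,\Lambda_0$ and $r_0\in(0,\infty]$ with the following property. Let $\kappa\ge\kappa_0$, $0<\|y\|<r_0$ and $\|y'\|\le2\|y\|$. Then some piecewise constant $a:[0,T_0]\to\{0,1\}$ drives (4) from $(\xi(y),y)$ to a state with $y(T_0)=y'$, while $\|z(t)\|\le\Lambda_0\|y\|$. For affine gradients, $r_0=\infty$.

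### A. When Timing Has No Value

**Theorem 1.** Consider a pricing game with $\theta_1\le1$, any $\kappa$ and $\bar K$, and any admissible schedule. If $\mathcal Z$ is the whole space, then $z^k\to z^*$ almost surely. The convergence holds with high probability whenever $\mathcal Z\supset\mathbb B(z^*,\Lambda\|z^0-z^*\|)$, where $\Lambda$ depends only on $A,V,c,Q$.

*Proof:* Translate $z^*$ to the origin, and let $P(x,y)=(x,V^\top x/c)$. Then (4) reads
$$\dot z=\mathcal Lz+\nu(t)(P-I)z,\qquad \nu=\kappa ca,$$
where $\mathcal L$ generates the motion while the leader sleeps:
$$S_t(x,y)=e^{t\mathcal L}(x,y)=\big(x-D_t(Ax+Vy),\,y\big),$$
$$D_t=A^{-1/2}\big(I-e^{-tA^{1/2}QA^{1/2}}\big)A^{-1/2}.$$
Put $G=A+VV^\top/c$ and $\|x\|_G^2=x^\top Gx$. The condition $\theta_1\le1$ means $G\preceq2A$. For $t>0$ we have $0\prec D_t\prec A^{-1}$, so $0\prec G^{1/2}D_tG^{1/2}\prec2I$. Therefore
$$\|I-D_tG\|_G<1\qquad(t>0). \tag{6}$$

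Let $\|z\|_*$ be the supremum over $t\ge0$ of the $G$-norm of the $x$-part of $S_tz$. This is a norm because $V$ is injective, and $S_t$ does not increase it. The $x$-part of $S_tPz$ is $(I-D_tG)x$. By (6), there is $\beta<1$ such that
$$\|Pz\|_*=\|x\|_G\le\|z\|_*,\qquad \|PS_tPz\|_*\le\beta\|z\|_*\quad(1\le t\le3). \tag{7}$$

Iterating the variation-of-constants formula for $e^{\int_0^t\nu}z(t)$ gives
$$z(t)=\mathbf E\big\{S_{t-s_j}PS_{s_j-s_{j-1}}\cdots PS_{s_1}z(0)\big\},$$
where $s_1<\dots<s_j$ are the points in $[0,t]$ of an auxiliary Poisson process of intensity $\nu$. Thus $\|z(t)\|_*$ is non-increasing.

Now let $1/\bar K\le a\le1$. With probability at least $p=(1-e^{-\kappa c/\bar K})^2e^{-\kappa c}$, the process has points in $[0,1]$ and in $[2,3]$ but none in between. By (7),
$$\|z(3)\|_*\le\big(1-p(1-\beta)\big)\|z(0)\|_* .$$
So there is $T\ge1$ such that $\|z(s+t)\|\le\frac14\|z(s)\|$ for all $t\ge T$ and all such $a$. Also $\|z(s+t)\|\le\Lambda_*\|z(s)\|$ for all $t\ge0$, where $\Lambda_*$ comes from comparing the two norms.

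Apply Lemma 2 with $a=a_u$, using (5). Once $C\eta\le\frac18$, it gives $\rho^{i'}\le\frac12\rho^i$, and $\|z^k\|\le(\Lambda_*+1)\rho^i$ for $i\le k\le i'$. By Lemma 1 this applies almost surely for all large $i$, which proves the first claim. With high probability it applies from $i=0$. The unprojected iterates then stay in the stated ball with $\Lambda=\Lambda_*+1$, so they coincide with the projected ones. ∎

**Remark 1.** Theorem 1 covers games that are not quasi-dominant in the sense of [5]. An example is the complete graph with equal weights, $M=1$, $R_n=1$, $L_n=L\in(1,N-1)$ and $c$ large.

Periodic schedules have no value for any $\theta_1$. They correspond to a constant $a>0$, for which $x^\top Q^{-1}x+\|y\|^2/(\kappa a)$ is a strict Lyapunov function of (4). The last paragraph of the proof then applies with this $a$.

### B. When Timing Controls the Game

**Theorem 2.** Let the game be nondegenerate with $\theta_1>1$. There are $\kappa_0$, $\Lambda$ and $r_1\in(0,\infty]$ such that the following holds. Let $\kappa\ge\kappa_0$, $r<r_1$ and $\mathbb B(z^*,\Lambda r)\subset\mathcal Z$. Let the initial point and the target $\bar y$ satisfy
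$$\|z^0-z^*\|\le r,\qquad y^0\ne y^*,\qquad 0<\|\bar y-y^*\|\le r,$$
and put $\bar z=(\xi(\bar y),\bar y)$. For every large $\bar K$ there is an admissible wake-up rule under which, with high probability, the projections never act and
$$\overline{\mathrm{av}}\,\|z^k-\bar z\|^2\le C\bar K^{-2/3}.$$
The constant $C$ does not depend on $\bar K$ or the step sizes. For affine gradients, $r_1=\infty$, and $\kappa_0$ and $\Lambda$ do not depend on $\mathcal Z$.

*Proof:* Take $z^*=0$ and let $\omega=x-\xi(y)$. Along (4),
$$\dot\omega=-F\omega+o(1)\|\omega\|-\xi'(y)\dot y\qquad(z\to0).$$
A quadratic Lyapunov function for $-F$ gives $r_2,\mu,C_0>0$, independent of $\kappa$ and $a$, such that
$$\|\omega(t)\|\le C_0\Big(e^{-\mu(t-s)}\|\omega(s)\|+\sup_{[s,t]}\|\dot y\|\Big) \tag{8}$$
as long as $\|z\|<r_2$. We take $r_2$ small enough that $\xi$ is Lipschitz there. For affine gradients, $r_2=\infty$. The constant $\Lambda$ is fixed below, and $r_1=\min(r_0/2,\,r_2/\Lambda)$.

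*The rule.* Set $T=\bar K^{2/3}$, $\delta=\bar K^{-1/3}$ and $\underline r=\frac12\min(\|y^0\|,\|\bar y\|)$. Define
$$\mathcal A=\{y:\underline r\le\|y\|\le2r\},\qquad \psi(y)=\min\big(1,\,2\|y\|/\|\bar y\|\big)\,\bar y .$$
Choose a finite $\delta$-net in $\mathcal A$. To each net point $y$ attach a control from Lemma 4 with $y'=\psi(y)$, extended by zero after $T_0$.

> **Algorithm 1** (the leader's wake-up rule). Start with $i=0$ and repeat the following round.
> 1. If $i=0$, let $a^\circ=0$. Otherwise let $a^\circ$ be the control attached to a net point nearest to $y^i$.
> 2. Let $i'$ be the first index with $t_{i'}\ge t_i+T$.
> 3. For $i\le k<i'$, wake up if $a^\circ(t_k-t_i)=1$ or if $\bar K$ divides $k$.
> 4. Set $i\leftarrow i'$.

This rule is admissible.

*Tracking.* In a round, let $a(t)=\max(a^\circ(t-t_i),1/\bar K)$. Each switch of $a^\circ$ contributes at most $\alpha^i$ to $\int(u-a)$. Each stretch with $a^\circ=0$ contributes at most a fixed multiple of $\alpha^i$, by summation by parts. There are finitely many controls, so $|\int_{t_i}^t(u-a)|\le C_{\bar K}\alpha^i$.

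By Lemmas 1 and 2, the following holds with high probability in all rounds that start with $\rho^i\le\Lambda r$. The unprojected iterates stay within $\delta^2$ of the solution $z(t)$ of (4) started at $z^i$, and $\rho^{i'}\le\|z^{i'}\|+\delta^2$. We work on this event. Below, time is counted from the start of the round, and the constants in $O(\cdot)$ do not depend on $\bar K$ or the step sizes.

*One round.* Call a round after the first *good* if $y^i\in\mathcal A$, $\|x^i-\xi(y^i)\|\le\delta$ and $\rho^i\le\Lambda r$. In a good round, $z^i$ is within $O(\delta)$ of the initial state for which $a^\circ$ was designed, and the two controls differ by at most $1/\bar K$. By Gronwall's inequality, $z(t)$ stays within $O(\delta)$ of the designed trajectory on $[0,T_0]$.

After $T_0$, and as long as $\|z\|\le\Lambda r$, we have $\|\dot y\|=O(1/\bar K)$. Since $T/\bar K=\delta$ and $\psi$ is Lipschitz, this and (8) give
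$$y(t)=\psi(y^i)+O(\delta),\qquad \|\omega(t)\|\le C_0e^{-\mu(t-T_0)}\|\omega(T_0)\|+O(1/\bar K). \tag{9}$$
In the first round, (9) holds with $T_0$ replaced by $0$ and $\psi(y^i)$ by $y^0$.

In both cases $\|z(t)\|\le\Lambda_1r+O(\delta)$, where $\Lambda_1\ge2$ depends only on $\Lambda_0$, $C_0$ and the Lipschitz constant of $\xi$. Fix $\Lambda=\Lambda_1+1$. For large $\bar K$, neither the solution nor the iterates leave $\mathbb B(0,\Lambda r)$. Hence (9) holds until the end of the round, and the projections do not act.

*Induction.* Both $\|y^0\|$ and $\|\psi(y^i)\|$ lie in $[2\underline r,r]$. At the end of the round, $\|x^{i'}-\xi(y^{i'})\|=O(\delta^2)$. So for large $\bar K$ the next round is good. Moreover, in every good round,
$$\|y^{i'}\|\ge\tfrac34\|\psi(y^i)\|=\min\big(\tfrac34\|\bar y\|,\ \tfrac32\|y^i\|\big).$$
Hence $\psi(y^i)=\bar y$ in all but finitely many rounds.

In each of these rounds the distance of the iterates from $\bar z$ is $O(e^{-\mu t}+\delta)$. Its square has integral $O(1+\delta^2T)=O(1)$ over the round. A window of length $T$ overlaps at most two rounds, so Lemma 3 completes the proof. ∎

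The exponent cannot be improved by any schedule.

**Proposition 1.** Let $\mathcal Z$ be compact, and let $\bar z=(\bar x,\bar y)$ be an interior point with $d_0(\bar z)\ne0$. For each $\kappa$ there is $c_1>0$ such that, for every $\bar K$, every run under an admissible schedule satisfies
$$\underline{\mathrm{av}}\,\|z^k-\bar z\|^2\ge c_1\bar K^{-2/3}.$$

*Proof:* Choose a unit vector $v$ and $\varrho,g>0$ such that $\mathbb B(\bar z,3\varrho)\subset\mathcal Z$ and $-v^\top d_0\ge g$ on this ball. By compactness, $\|z^{k+1}-z^k\|\le B\alpha^k$ for a constant $B$. Let $\check z(t)=z^k$ on $[t_k,t_{k+1})$, and consider a late window of length $T=\bar K^{2/3}$.

Suppose first that $\|\check z(t)-\bar z\|>2\varrho$ at some time in the window. Then the distance is at least $\varrho$ on a subinterval of length $\min(\frac12,\frac{\varrho}{2B})$.

Otherwise the leader's projection does not act in the window. Let $h(t)=v^\top(\check y(t)-\bar y)$. By (5), for $t>t'$ in the window,
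$$h(t)-h(t')\ge\kappa g\,(t-t')/\bar K-o(1),$$
where $o(1)$ tends to zero as the window moves to infinity. Therefore
$$\int h^2\ge\frac1{2T}\iint\big(h(t)-h(t')\big)^2\,dt\,dt'\ge\frac{\kappa^2g^2T^3}{12\bar K^2}-o(1)=\frac{\kappa^2g^2}{12}-o(1).$$

In both cases $\int\|\check z-\bar z\|^2\ge c_1$ over the window, with $c_1>0$ independent of $\bar K$. Now apply Lemma 3. ∎

We can now determine the value of the leader's schedule.

**Theorem 3.** Consider a nondegenerate pricing game with $\theta_1>1$ and $y^*\ne0$. Let $y^0\ne y^*$ and $\kappa\ge\kappa_0$. Let $\mathcal Z$ be compact and contain a sufficiently large ball around $z^*$, whose radius depends only on the costs, $Q$ and $z^0$. There are $c_2,C_2>0$, independent of the step sizes, such that for every large $\bar K$:

(a) every admissible schedule satisfies $\underline{\mathrm{av}}\,J^L(z^k)\ge J^S+c_2\bar K^{-2/3}$ almost surely;

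(b) Algorithm 1 with $\bar y=y^S$ satisfies $\overline{\mathrm{av}}\,J^L(z^k)\le J^S+C_2\bar K^{-2/3}$ with high probability.

*Proof:* Write $x^S=\xi(y^S)$ and $x^\circ=x^S-A^{-1}Vy^S$. Take the ball large enough that Theorem 2 applies to $\bar y=y^S$, that $z^S$ is interior, and that $x_n^\circ\in\mathcal X_n$ for all $n$.

We have $d(z)=A(x-x^S)+V(y-y^S)$. Expanding around $z^S$ and using (2) gives the identity
$$J^L(z)-J^S=(x-x^S)^\top A(x-x^S)+\tfrac c2\|y-y^S\|^2-(x-x^\circ)^\top d(z). \tag{10}$$

Let $g_n^k=d_n(\tilde z_n^k)$ and $\Phi_n^k=\|x_n^k-x_n^\circ\|^2$. Both are bounded. By (3),
$$2e_n^k(x_n^k-x_n^\circ)^\top g_n^k\le\frac{\Phi_n^k-\Phi_n^{k+1}}{\alpha^k}+\alpha^ke_n^k\|g_n^k\|^2,$$
with equality when the projection does not act. By summation by parts, the sum of the right side over the first $k$ iterations has absolute value $O(1/\alpha^k+\sum_{j<k}\alpha^j)=o(k)$.

The strong law for bounded martingale differences lets us replace $e_n^k$ by $q_n$ in the average of the left side. Also $\|g_n^k-d_n(z^k)\|\le C\eta_k\to0$ by Lemma 1. Dividing by $q_n$ and summing over $n$, we obtain almost surely
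$$\overline{\mathrm{av}}\,(x^k-x^\circ)^\top d(z^k)\le0,$$
and the averages tend to zero if the projections never act.

The first two terms on the right of (10) form a positive definite quadratic form in $z-z^S$. Hence (a) follows from Proposition 1, and (b) from Theorem 2. ∎

Nondegeneracy cannot simply be dropped. If all $R_n$ and $L_n$ are diagonal, the unconstrained game splits into one game for each price. By Theorem 1, each price with loop gain at most one then converges to its Nash value. Such cases are exceptional.

**Proposition 2.** Every pricing game with $M=1$ is nondegenerate. If $M\ge2$ and at least two weights $w_{0n}$ are positive, the game is nondegenerate for Lebesgue-almost all symmetric $(R_1,\dots,R_N)$ with $A\succ0$.

*Proof:* The first claim follows from $\Theta\succ0$. For the second, let $Y=\Gamma''(0)=c^{-1}V^\top QAQV$ and
$$\Delta=\prod_{i<j}\mathrm{tr}\big(\mathrm{adj}(\theta_iI-\Theta)\,Y\,\mathrm{adj}(\theta_jI-\Theta)\,Y\big).$$
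This expression is symmetric in the eigenvalues. It is therefore a polynomial in $(\Theta,Y)$ and a rational function of the $R_n$. It is nonzero exactly when the eigenvalues are distinct and $Y$ has no zero off-diagonal entry in the eigenbasis. That property implies nondegeneracy, so one example with $\Delta\ne0$ suffices.

The property is open and is unaffected by rescaling $\Theta$ or $Y$. Taking $R_n=t\hat R_n$ with $t\to\infty$, it is enough to obtain it for
$$\hat\Theta=\sum_n w_{0n}^2\hat R_n^{-1},\qquad \hat Y=\sum_n w_{0n}^2q_n^2\hat R_n .$$
Say $w_{01},w_{02}>0$. Let $D=\mathrm{diag}(1,\dots,M)$, and let $E$ be the all-ones matrix. Choose
$$w_{01}^2\hat R_1^{-1}=D+\epsilon E,\qquad w_{02}^2\hat R_2^{-1}=sD-\epsilon E,\qquad \hat R_n=I\quad(n>2).$$
Then $\hat\Theta$ is diagonal with distinct entries, and for $i\neq j$,
$$\hat Y_{ij}=\frac{\epsilon}{ij}\Big(\frac{w_{02}^4q_2^2}{s^2}-w_{01}^4q_1^2\Big)+O(\epsilon^2).$$
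This is nonzero for large $s$ and small $\epsilon>0$. ∎

## V. Examples

**Example 1 (a leader no faster than its followers).** Take $M=1$, symmetric weights $w_{nm}$, and $w_{0n}=1/N$. Let $R_n=2$, $L_n=1$, $b_n=1$, $q_n=q$ and $c=1/(27N)$, so that $\theta_1=9$. Choose $\kappa$ with $\kappa c=3q$. Let $y$ and $h$ be the deviations of the price and of $\sigma_0/c$ from equilibrium. In the time $s=3qt$, (4) gives
$$h'=-h-9y,\qquad y'=a\,(h-y).$$
Thus the awake leader and the aggregate relax at the same rate.

From the rest state $(h,y)=(-9,1)$, with $a=1$, we get $y(s)=e^{-s}(\cos3s-3\sin3s)$. A burst of length at most $\pi/6$ therefore multiplies the price deviation by any chosen factor in $[-3e^{-\pi/6},1]\supset[-1.77,1]$. By continuity, three bursts separated by long sleeps realize every factor in $[-2,2]$.

So the conclusion of Lemma 4 holds for this $\kappa$, and with it Theorems 2 and 3. As $\bar K\to\infty$, the leader's attainable long-run profit $-J^L$ approaches $(1+\theta_1)^2/(1+2\theta_1)=100/19$ times its Nash profit.

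**Example 2 (small cell networks).** In the power allocation game of [1], station $n$ maximizes
$$A_0\ln\Big(1+\frac{\Omega_{nn}x_n}{N_0+\sum_{m\ne n}\Omega_{nm}x_m}\Big)-yv_nx_n ,$$
where $\Omega$ is the symmetric matrix of channel gains. The macrocell maximizes $y\,v^\top x-B_0y^2$. The parameters $A_0,N_0,B_0,v_n$ are positive. Suppose that the equilibrium is interior, and that interference is weak enough for $\Omega\succ0$ and $\Omega^{-1}\mathbf 1>0$, where $\mathbf 1$ is the all-ones vector.

Then $F$ is a positive diagonal matrix times $\Omega$, so Assumption 2 holds with $c=2B_0$. The followers' first-order conditions give $v^\top\xi(y)=a_1/y-a_2$, with a constant $a_1$ and $a_2=N_0v^\top\Omega^{-1}\mathbf 1>0$. Since $2B_0y^*=a_1/y^*-a_2$,
$$\theta_1=\frac{a_1}{2B_0(y^*)^2}=1+\frac{a_2}{2B_0y^*}>1 .$$
Theorem 2 therefore applies near every such equilibrium. The macrocell's payoff along $\xi$ is $a_1-a_2y-B_0y^2$, which decreases in $y$. Under the conditions of that theorem, it gains strictly by timing its updates to hold the price slightly below $y^*$.

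## VI. Conclusion

The leader's wake-up set was treated as a strategic variable, with all updates left as prescribed. In symmetric quadratic pricing games with large strategy sets, timing cannot change the Nash outcome when $\theta_1\le1$. When $\theta_1>1$, a sufficiently fast leader in a generic game obtains, with high probability, its Stackelberg cost up to a term of exact order $\bar K^{-2/3}$. Checking that each update follows the prescribed formula therefore does not guarantee the Nash outcome.

The steering rule uses knowledge of the game, and $\kappa_0$ was not made explicit in general. Open directions include the exact threshold for a given $\kappa$, leaders with non-isotropic curvature, and equilibria with active constraints.

## Appendix

### A. Proof of Lemma 1

The sums $\sum_{j<k}\alpha^j(e_n^j-q_n)$ form a martingale with second moments at most $\sum_j(\alpha^j)^2$. It converges almost surely. By Doob's inequality, its supremum in absolute value has second moment at most $4\sum_j(\alpha^j)^2$.

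Each age satisfies $\tau^0=0$ and $\tau^{k+1}=\alpha^k+(1-l^k)\tau^k$. Hence
$$\|\tau^{k+1}\|_{L^2}\le\alpha^k+\sqrt{1-\gamma}\,\|\tau^k\|_{L^2}.$$
Young's convolution inequality gives $\sum_k\mathbf E(\tau^k)^2\le(1-\sqrt{1-\gamma})^{-2}\sum_k(\alpha^k)^2$. In particular, $\tau^k\to0$ almost surely.

It follows that $\eta_i\to0$ almost surely and $\mathbf E\sup_i\eta_i^2\le C\sum_k(\alpha^k)^2$. Markov's inequality finishes the proof. ∎

### B. Proof of Lemma 2

The gradients are Lipschitz and vanish at $z^*$, so $\rho^{k+1}\le(1+C\alpha^k)\rho^k$. Since $t_{i'}-t_i\le T+1$, we get $\rho^k\le C\rho^i$ on the window. The piecewise linear interpolation $\hat z$ of the iterates is therefore $C\rho^i$-Lipschitz there.

If $t_k\ge t_i+\eta$, all stored values date from within the window and have age at most $\eta$. Then $\|\tilde z_n^k-z^k\|\le C\eta\rho^i$, which for $k=i'$ proves the second claim. The other iterations occupy a time of at most $2\eta$. Hence
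$$\hat z(t)=z^i-\int_{t_i}^tE(s)\,g(\hat z(s))\,ds+O(\eta\rho^i),$$
where $g=\mathrm{col}(d,\kappa d_0)$ and $E(s)=\mathrm{diag}(e_1^kI,\dots,e_N^kI,u^kI)$ on $[t_k,t_{k+1})$.

Let $\bar E(s)=\mathrm{diag}(Q,a(s)I)$. Then $\|\int_{t_i}^t(E-\bar E)\|\le\eta$. The function $g(\hat z(\cdot))$ is bounded by $C\rho^i$ and is $C\rho^i$-Lipschitz. Integration by parts lets us replace $E$ by $\bar E$ with a further error $O(\eta\rho^i)$. Gronwall's inequality gives the first claim. ∎

### C. Proof of Lemma 3

Put $h^j=f^j-C/T$ in the first case and $h^j=C/T-f^j$ in the second. An interval of length $\ell$ is covered by $\lceil\ell/T\rceil$ windows and contains $\lfloor\ell/T\rfloor$ disjoint windows. So there is $i_0$ such that $\sum_{j=i}^k\alpha^jh^j\le C$ whenever $k\ge i\ge i_0$. Since $1/\alpha^i$ is non-decreasing,
$$\sum_{j=i_0}^kh^j=\frac1{\alpha^{i_0}}\sum_{j=i_0}^k\alpha^jh^j+\sum_{i=i_0+1}^k\Big(\frac1{\alpha^i}-\frac1{\alpha^{i-1}}\Big)\sum_{j=i}^k\alpha^jh^j\le\frac C{\alpha^k}=o(k).$$
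This proves both claims. ∎

### D. Proof of Lemma 4

*Step 1: ideal moves.* The linearization of (4) is
$$\dot x=-F(x-Xy),\qquad \dot y=\kappa ca\,(Hx-y).$$
Let $P(x,y)=(x,Hx)$. Define a *jump* and a *sleep* by
$$P_\epsilon=(1-\epsilon)I+\epsilon P\quad(0<\epsilon<1),$$
$$S_t(x,y)=\big(Xy+e^{-tF}(x-Xy),\,y\big)\quad(0<t\le\infty).$$
Identify each rest state $(Xy,y)$ with $y$. By (1), $S_\infty P_\epsilon$ acts on rest states as
$$U_\epsilon=I-\epsilon(I+\Theta).$$
After $S_tP_\epsilon$ is applied to a rest state, $Hx=-\Theta U_\epsilon y-\epsilon\Gamma(t)(I+\Theta)y$. Hence $S_\infty P_\epsilon S_tP_\epsilon$ acts as
$$\Xi=U_\epsilon^2-\epsilon^2\Gamma(t)(I+\Theta).$$

All coordinates below refer to the eigenbasis of $\Theta$. By nondegeneracy and analyticity, there is $t\in(0,\infty)$ for which the first row and first column of $\Gamma(t)$ have no zero entry. For small $\epsilon$, the same is true of $\Xi$. Fix this $\Xi$.

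Also fix $U=U_{\epsilon'}$ with $\epsilon'$ close to one. Its eigenvalues $\lambda_i=1-\epsilon'(1+\theta_i)$ are distinct, and
$$|\lambda_1|>\max(1,|\lambda_2|,\dots,|\lambda_M|).$$

*Step 2: reaching a ball.* Let $v$ be a unit vector. The first coordinate of $\Xi U^jv$ is $\sum_i\Xi_{1i}\lambda_i^jv_i$. By the Vandermonde determinant, it is nonzero for some $j\in\{0,\dots,M-1\}$.

Put $h=\Xi U^n\Xi U^jv$. As $n\to\infty$, $\lambda_1^{-n}h$ tends to a nonzero multiple of the first column of $\Xi$. So every coordinate of $h$ tends to infinity in absolute value.

Next, $U_{\epsilon_1}\cdots U_{\epsilon_M}$ is diagonal with entries
$$p_i(\epsilon_1,\dots,\epsilon_M)=\prod_{m=1}^M\big(1-\epsilon_m(1+\theta_i)\big).$$
At the point with $\epsilon_m=1/(1+\theta_m)\in(0,1)$, all the $p_i$ vanish. The Jacobian of $p$ there is diagonal, and it is nonsingular because the $\theta_i$ are distinct. So $p$ has a continuous local inverse defined near $0$.

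Fix $n$ so large that $(s_i/h_i)_i$ lies in the domain of this inverse for all $s\in\mathbb B(0,3)$. We obtain a finite sequence of jumps and sleeps that takes the rest state $v$ to the rest state $s$. Only its last $M$ jump sizes depend on $s$, and they do so continuously, within a compact subset of $(0,1)$.

From all unit vectors near $v$, the same sequence ends within $\frac12$ of $s$, uniformly in $s$. Finitely many such neighborhoods cover the unit sphere. Hence finitely many such families of sequences suffice, and all limits below are uniform.

*Step 3: actual controls.* Replace each $S_\infty$ by a long finite sleep, during which $a=0$. Replace each $P_\epsilon$ by a burst with $a=1$ of duration $\ell/(\kappa c)$, where $\ell=-\ln(1-\epsilon)$. Write $S_t=e^{t\mathcal L}$. Since $P^2=P$, the linearized flow of the burst satisfies
$$\exp\Big(\ell(P-I)+\frac{\ell}{\kappa c}\mathcal L\Big)\longrightarrow e^{\ell(P-I)}=P_\epsilon\qquad(\kappa\to\infty).$$
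Fix the sleep lengths, and then $\kappa_0$, so that for $\kappa\ge\kappa_0$ these replacements move the final value of $y$ by at most $\frac14$. The total duration is bounded by some $T_0$. Pad the control with zeros up to $T_0$, which does not change $y$.

The integral $\int_0^{T_0}(1+\kappa a)\,dt$ is bounded uniformly in $\kappa\ge\kappa_0$. The vector field of (4) vanishes at $0$ and is $C(1+\kappa a)$-Lipschitz. It differs from its linearization by $(1+\kappa a)\,o(\|z\|)$. Moreover, $\xi(y)=Xy+o(\|y\|)$.

Start (4) at $(\xi(y),y)$ and use the family belonging to $y/\|y\|$. Gronwall's inequality gives $\|z(t)\|\le\Lambda_0\|y\|$. It also shows that the solution differs by $o(\|y\|)$ from the linearized solution started at $(Xy,y)$. Choose $r_0$ so that this difference is at most $\|y\|/4$ for $\|y\|<r_0$. For affine gradients the difference is zero, and $r_0=\infty$.

The map $\Psi(s)=y(T_0)/\|y\|$ is continuous on $\mathbb B(0,3)$ and satisfies $\|\Psi(s)-s\|\le1$. Therefore
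$$s\mapsto s-\Psi(s)+y'/\|y\|$$
maps $\mathbb B(0,3)$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding control gives $y(T_0)=y'$. ∎

## References

[1] M. Shokri and H. Kebriaei, "Leader-follower network aggregative game with stochastic agents' communication and activeness," arXiv:1908.02458, 2019.

[2] F. Parise, B. Gentile, S. Grammatico, and J. Lygeros, "Network aggregative games: Distributed convergence to Nash equilibria," in *Proc. IEEE CDC*, 2015.

[3] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games Econ. Behav.*, vol. 114, 2019.

[4] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Oper. Res.*, vol. 64, 2016.

[5] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

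[6] T. Fiez, B. Chasnov, and L. J. Ratliff, "Convergence of learning dynamics in Stackelberg games," arXiv:1906.01217, 2019.

[7] T. Zrnic, E. Mazumdar, S. S. Sastry, and M. I. Jordan, "Who leads and who follows in strategic classification?" arXiv:2106.12529, 2021.

[8] B. Ratto, A. Williams, M. Krstić, T. Başar, and A. Scheinker, "Nested extremum seeking converges to Stackelberg equilibrium," arXiv:2603.24756, 2026.

[9] Y. Deng, J. Schneider, and B. Sivan, "Strategizing against no-regret learners," in *Proc. NeurIPS*, 2019.

[10] W. Brown, C. Papadimitriou, and T. Roughgarden, "Online Stackelberg optimization via nonlinear control," arXiv:2406.18805, 2024.

[11] V. S. Borkar, "Asynchronous stochastic approximations," *SIAM J. Control Optim.*, vol. 36, 1998.

[12] S. Perkins and D. S. Leslie, "Asynchronous stochastic approximation with differential inclusions," *Stochastic Systems*, vol. 2, pp. 409–446, 2012.

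[13] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[14] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, vol. 32, 1953.

[15] L. Tie, "On near-controllability, nearly-controllable subspaces, and near-controllability index of a class of discrete-time bilinear systems: A root locus approach," arXiv:1401.6651, 2014.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.
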